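# Exact Multi-Agent Tracking of a Target with Unknown Lipschitz Dynamics at Any Bit Rate Above Its Topological Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lyapunov-based graph neural network (GNN) controllers steer uncertain second-order agents to a neighborhood of a target with unknown dynamics. That guarantee is semi-global and requires continuous exchange of real vectors. This paper removes the residual error and the restriction on initial conditions while transmitting finitely many bits per second. The target follows a bounded trajectory of an unknown autonomous Lipschitz system, with known state and Lipschitz bounds. Measurements are exact, the agents share a clock, and links are error-free with bounded delay. For every rate below the min-cut capacity of the network, one design makes the tracking errors converge globally to zero for all targets whose topological entropy is below that rate. The errors also converge exponentially to a ball of explicit radius. For uncoupled agents and deterministic protocols, the entropy threshold is sharp even if the target dynamics are known, and no finite capacity permits exponential convergence to zero for all unknown targets.

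## I. Introduction

Agents that pursue a common target rarely know its dynamics, and often only a few of them can observe it. Fallin, Nino, Patil, Bell, and Dixon [1] address this problem with a distributed observer and controller built from GNNs that adapt online. Their Theorem 1 gives semi-global exponential convergence to a ball, under gain conditions that depend on the size of the network and a convexity assumption on the training loss. The certified ball cannot be made arbitrarily small, and the agents exchange real-valued estimates and weights continuously and without delay.

Several methods remove the residual error. Integral-of-sign feedback gives semi-global exponential tracking for smooth dynamics [2], and high-order sliding modes recover the derivatives of a leader in finite time [3]. Adaptive designs converge when the unknown dynamics are linear in finitely many parameters [4] or belong to a known reproducing kernel Hilbert space [5]. These results also rely on undelayed real-valued signals.

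Estimation over links of finite capacity is well understood when the model is known. Topological entropy is then the critical bit rate for an arbitrarily small prescribed error [6]–[8], and a sufficiently large finite rate gives exponential convergence [7], [9]. The codes in these results are built from the model. Finite lists of candidate models are treated in [9], and parametric uncertainty is treated in [10] with a residual error. Universal source codes [11] need no model, but they reproduce a signal after a block delay and control only its average distortion.

This paper considers the dynamics of [1] over digital links and establishes three results.

1. The tracking errors converge to zero from every initial condition when the design rate exceeds the entropy of the target. Any design rate below the min-cut capacity can be used. To the best of our knowledge, this is the first such result for an unknown nonparametric model.
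2. The same design converges globally and exponentially to an explicit ball. With the ideal links of [1], this ball can be made arbitrarily small and the rate condition can always be met. Thus the tracking and state estimation conclusions of [1, Theorem 1] are strengthened under weaker hypotheses on the dynamics.
3. For uncoupled agents and deterministic protocols, the rate threshold cannot be lowered, and convergence to zero cannot be made exponential for all targets.

The main difficulty is that vanishing error near the critical rate calls for ever longer code blocks. Each block must be forecast before it is sent, and the encoder cannot tell when its long forecasts have become reliable. We therefore run all block lengths together, give priority to short blocks, and adapt thresholds that eventually silence each of them.

This schedule and its analysis are the new ingredients. Forecasting by analogues is due to Lorenz [12]; see [13] for nearest-neighbor estimation in feedback control. Sending a codebook followed by indices is standard in universal coding [11]. We also use a zooming quantizer [14], funnel feedback [15], [16], network coding [17], [18], and a covering argument of Bowen [19].

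## II. Preliminaries

### A. Notation

The Euclidean and maximum norms are $\|\cdot\|$ and $|\cdot|$. For a function $x$ and an interval $I$, let $|x|_I\triangleq\sup_{t\in I}|x(t)|$. Logarithms have base two. The functions $\operatorname{sat}(s)\triangleq\max\{-1,\min\{1,s\}\}$ and $\operatorname{sgn}$ act componentwise, with $\operatorname{sgn}(0)=1$.

### B. Graphs

Let $G=(V,E)$ be a directed graph with $V=\{1,\dots,N\}$, capacities $c_{lj}\in(0,\infty)$ for $(l,j)\in E$, and a nonempty set $V_0\subseteq V$ of pinned nodes. For $i\notin V_0$, define

$$C_i\triangleq\min_{i\in U\subseteq V\setminus V_0}\ \sum_{(l,j)\in E,\ l\notin U,\ j\in U}c_{lj}.$$

The *min-cut capacity* is $C\triangleq\min_{i\notin V_0}C_i$, with $C=\infty$ if $V_0=V$.

### C. Topological Entropy

Let $\varphi_t$ be the flow of a globally Lipschitz vector field, and let $K$ be compact and forward invariant. A subset of $K$ is *$(T,\epsilon)$-separated* if its trajectories are pairwise more than $\epsilon$ apart in $|\cdot|_{[0,T]}$. Let $s_K(T,\epsilon)$ be the largest size of such a set. Every trajectory in $K$ is within $\epsilon$, on $[0,T]$, of a trajectory from a largest set. Define

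$$H(K,\epsilon)\triangleq\limsup_{T\to\infty}\frac{\log s_K(T,\epsilon)}{T},\qquad H(K)\triangleq\sup_{\epsilon>0}H(K,\epsilon).$$

The closure of a bounded trajectory has the same entropy as its limit set [20, Ch. 8]. In particular, the entropy is zero if the trajectory approaches an equilibrium or a periodic orbit.

## III. Message-Passing Architecture

In this section, $x:[0,\infty)\to\mathbb R^d$ is a bounded trajectory of a globally Lipschitz vector field, and $X$ is the closure of its range. In slot $k=1,2,\dots$, an encoder that has seen $x$ on $[0,k]$ emits a packet. The packet contains $B\ge1$ *fast bits*, one *slow bit*, and two flag bits. Neither the encoder nor the decoder knows the vector field.

The architecture has levels $j=1,2,\dots$. Set $P_0\triangleq1$ and

$$T_j\triangleq2^{j+1}P_{j-1},\qquad P_j\triangleq2^{j+1}BT_j,\qquad W_j\triangleq T_j-P_{j-1}-2^{j-1}.\tag{1}$$

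Then $2^j\mid T_j\mid P_j\mid T_{j+1}$, $W_j>0$, and $W_j/T_j\to1$.

### A. Forecasts

For $k\ge2P_j$, let $s$ be the first minimizer of $|x(k)-x(s)|$ over $s\in\{0,\dots,k-2P_j\}$. The level-$j$ forecast replays what followed time $s$:

$$\hat x_{j,k}(t)\triangleq x(s+t-k),\qquad t\in[k,k+2P_j].\tag{2}$$

It uses only past data and is itself a segment of $x$.

**Lemma 1.** *For each fixed $j$, $|\hat x_{j,k}-x|_{[k,k+2P_j]}\to0$ as $k\to\infty$.*

*Proof:* See the Appendix.

### B. Descriptions

A *codebook* is a list of $2^\nu$ step functions $[0,m)\to\mathbb Q^d$ with finitely many rational breakpoints, where $m,\nu\ge1$ are integers. Fix an enumeration of all codebooks.

A finite binary string $w$, padded with zeros, defines a function $\operatorname{Dec}(w):[0,\infty)\to\mathbb R^d$. The prefix $0^{r-1}1$ selects the $r$th codebook. The remaining bits are read in groups of $\nu$, and the step functions they index are concatenated. The all-zero string defines the zero function. Let

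$$\delta_j\triangleq\sup_{s\ge0}\ \min_{w\in\{0,1\}^{BW_j}}|x(s+\cdot)-\operatorname{Dec}(w)|_{[0,T_j)}.$$

**Lemma 2.** *Each $\delta_j$ is finite. If $H(X)<B$, then $\delta_j\to0$.*

*Proof:* See the Appendix.

### C. Priority Schedule and Adaptive Update Law

A *$j$-frame* is an interval $F=[a,a+T_j)$ with $T_j\mid a$ and $a\ge3P_j$. It is a *key frame* if $P_j\mid a$ and an *ordinary frame* otherwise. Its *deadline* is $a-P_{j-1}$, and its *decision slot* is

$$k(F)\triangleq\begin{cases}a-P_j+2^{j-1},&F\text{ key},\\ a-T_j+2^{j-1},&F\text{ ordinary}.\end{cases}$$

Since $k(F)\equiv2^{j-1}\pmod{2^j}$, a decision slot determines the level. Each slot therefore serves at most one key frame and one ordinary frame. If it serves both, the key frame is processed first.

The encoder and decoder maintain a *plan*, a function $[0,\infty)\to\mathbb R^d$ that is initially zero. When a message $w$ for $F$ is completed, the plan is overwritten on $F$ by $\operatorname{Dec}(w)(\cdot-a)$. Let $p_k$ denote the plan after packets $1,\dots,k-1$.

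Each level has a threshold $\theta_j$, initially $1/j$. In slot $k=k(F)$, the encoder finds the first string $w_F\in\{0,1\}^{BW_j}$ that minimizes

$$|\hat x_{j,k}-\operatorname{Dec}(w)(\cdot-a)|_F.$$

Call the minimum $\delta_F$. By (2), $\delta_F\le\delta_j$. The threshold is updated by

$$\theta_j\leftarrow\max\{\theta_j,\delta_F\},\tag{3}$$

and then $F$ is *requested* if and only if

$$|p_k-\hat x_{j,k}|_F>\theta_j.\tag{4}$$

Requests are served as follows.

- **Key frame.** The key flag is raised in slot $k$. The string $w_F$ is sent in the slow bits of slots $k+2^jr$, $0\le r<BW_j$.
- **Ordinary frame.** If an ordinary message of a lower level is unfinished, the request is dropped. Otherwise, the ordinary flag is raised in slot $k$ and any unfinished ordinary message is abandoned. The string $w_F$ is then sent in the fast bits of the *window* $k,\dots,k+W_j-1$.

Unused bits are zero. Key messages never collide, because different levels use different residue classes and a level-$j$ key message spans fewer than $P_j/2$ slots. Ordinary windows of one level are disjoint. The flags and the slot number identify every message, so the decoder can compute $p_k$.

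By (1), every completed message ends before the deadline of its frame. Moreover, if an $l$-frame $F'=[a',a'+T_l)$ meets a $j$-frame $F=[a,a+T_j)$ and $l<j$, then

$$F'\subset F,\qquad k(F')>a'-P_l\ge a-P_{j-1}.\tag{5}$$

Thus higher levels finish writing on a frame before its decision slot, and lower levels make their decisions after its deadline.

### D. Approximation Capabilities of the Architecture

The next lemma shows that the plan becomes exact, even for a decoder that lags behind the encoder.

**Lemma 3.** *If $H(X)<B$, then for every $D\ge0$,*

$$\lim_{t\to\infty}\ \sup_{k\ge t-D}|p_k(t)-x(t)|=0.$$

*Proof:* See the Appendix.

## IV. Problem Formulation

### A. System Dynamics and Network Topology

Write $Q_i\triangleq(q_i,\dot q_i)\in\mathbb R^{2n}$ for $i\in\{0\}\cup V$. The target and the agents obey

$$\ddot q_0=f(Q_0),\qquad \ddot q_i=h_i(R_i)+u_i.\tag{6}$$

Here $u_i$ is the control input, and $R_i$ collects the states of agent $i$ and of the agents that interact with it. The functions $f$ and $h_i$ are unknown, and each $h_i$ is continuous.

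**Assumption 1.** The target remains in $\mathcal Y\triangleq\{Q:\|Q\|\le\bar Q\}$, where $\bar Q>0$ is known.

**Assumption 2.** The function $f$ is $L$-Lipschitz on $\mathcal Y$, where $L>0$ is known.

Both follow from [1, Assumptions 1 and 2]. A target satisfying them is *admissible*. Composing $f$ with the projection onto $\mathcal Y$ makes it globally $L$-Lipschitz without changing the trajectory. Let $H_0$ be the entropy of the closure of that trajectory, in bits per second.

**Assumption 3.** The agents share a clock, and each measures its own state. Pinned agents also measure $Q_0-Q_i$. Link $(l,j)$ accepts one bit at each time $m/c_{lj}$, $m=1,2,\dots$. It delivers the bits in order, without error, and with delay at most $\bar\tau$.

Unlike [1], no relative measurements between agents are assumed.

**Lemma 4.** *Every admissible target satisfies*

$$\|\dot Q_0\|\le\bar v\triangleq(1+2L)\bar Q,\qquad H_0\le H_L\triangleq2n(L+\sqrt L)\log e.$$

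*Proof:* See the Appendix.

### B. Objective

Let $\hat Q_i\triangleq(\hat q_i,\dot{\hat q}_i)$ be agent $i$'s estimate of $Q_0$. Following [1], define

$$e_i\triangleq q_0-q_i,\qquad\tilde q_i\triangleq q_0-\hat q_i,\qquad\hat e_i\triangleq\hat q_i-q_i,$$

$$r_{1,i}\triangleq\dot{\tilde q}_i+\alpha\tilde q_i,\qquad r_{2,i}\triangleq\dot{\hat e}_i+\alpha\hat e_i,\tag{7}$$

where $\alpha>0$. The goal is to drive $e_i$, $\tilde q_i$, and their first derivatives to zero with bounded inputs.

## V. Control Synthesis

### A. Packet Design

Select a slot length $S>0$ and an integer $B\ge1$. Every pinned agent applies the encoder of Section III to $x(t)=Q_0(St)$, so all of them form the same packet $k$ at time $kS$. They append the $2n$ signs used in the recursion

$$\mu_k=\tfrac12(\mu_{k-1}+\bar vS),\qquad z_k=z_{k-1}+\mu_k\operatorname{sgn}\big(Q_0(kS)-z_{k-1}\big),\tag{8}$$

where $z_0=0$ and $\mu_0=\bar Q$. A packet thus has $B'\triangleq B+2n+3$ bits. The packets have *latency* $\tau$ if every agent holds packet $k$ by time $kS+\tau$, for all $k$.

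**Lemma 5.** *Let Assumption 3 hold.*

*(a) Suppose each agent can be reached from $V_0$ through at most $D_G$ links, each of capacity at least $(B'+1)/S$. Then forwarding achieves latency $D_G(S+\bar\tau)$ without knowledge of the graph.*

*(b) If $B'/S<C$, then a network code designed from the graph, the capacities, and $\bar\tau$ achieves finite latency.*

*Proof:* See the Appendix.

### B. Observer Design

At time $t$, let $k\ge0$ be the largest index such that agent $i$ holds packets $1,\dots,k$. The agent forms $\pi_i(t)$ by clipping $p_{k+1}(t/S)$ componentwise to the box

$$\{z:|z-z_k|\le\mu_k+\bar v(t-kS)\}.\tag{9}$$

Select $\lambda\in(0,\alpha)$, and set $k_1\triangleq(1+\alpha)\bar v$ and $s_i\triangleq[\alpha I_n\ \ I_n](\pi_i-\hat Q_i)$. The observer is

$$\ddot{\hat q}_i=-\alpha\dot{\hat q}_i+2\lambda s_i+k_1\operatorname{sat}(e^{\lambda t}s_i).\tag{10}$$

With $d_i\triangleq[\alpha I_n\ \ I_n](\pi_i-Q_0)$, we have $s_i=r_{1,i}+d_i$ and

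$$\dot r_{1,i}=\ddot q_0+\alpha\dot q_0-2\lambda(r_{1,i}+d_i)-k_1\operatorname{sat}\big(e^{\lambda t}(r_{1,i}+d_i)\big).\tag{11}$$

### C. Controller Design

Let $\psi_i(t)\triangleq(1+\|r_{2,i}(0)\|)e^{-\lambda t}$ and $\xi_i\triangleq r_{2,i}/\psi_i$. For $k_2>0$, the controller is

$$u_i=\ddot{\hat q}_i+\alpha\dot{\hat e}_i+\lambda r_{2,i}-\hat\phi_i+\frac{k_2\xi_i}{1-\|\xi_i\|^2}.\tag{12}$$

The feedforward $\hat\phi_i$ is any bounded measurable signal. It may be a neural estimate of $h_i$, or zero. Substitution into (6) gives

$$\psi_i\dot\xi_i=\hat\phi_i-h_i(R_i)-\frac{k_2\xi_i}{1-\|\xi_i\|^2}.\tag{13}$$

## VI. Stability Analysis

Solutions are understood in the sense of Carathéodory, on the domain where all $\|\xi_i\|<1$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let the packets have finite latency $\tau$, which the encoder, observer, and controller need not know. For all initial states of the agents and observers, the closed loop (6), (10), (12) has a solution. Every maximal solution is defined on $[0,\infty)$, has bounded $Q_i$, $\hat Q_i$, and $u_i$, and satisfies the following for all $i\in V$.*

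*(i) For all $t\ge0$,*

$$\alpha|e_i(t)|+|\dot e_i(t)|\le M_ie^{-\lambda t}+36k_1(S+\tau),\tag{14}$$

*and the same bound holds with $\tilde q_i$ in place of $e_i$. The constant $M_i$ depends only on $\alpha,\lambda,S,\tau,L,\bar Q,Q_i(0)$, and $\hat Q_i(0)$.*

*(ii) If $H_0<B/S$, then $e_i$, $\dot e_i$, $\tilde q_i$, and $\dot{\tilde q}_i$ converge to zero.*

*Proof:* We first bound $d_i$. If $|Q_0((k-1)S)-z_{k-1}|\le\mu_{k-1}$, Lemma 4 gives $|Q_0(kS)-z_{k-1}|\le2\mu_k$. By (8) and induction,

$$|Q_0(kS)-z_k|\le\mu_k\le2^{-k}\bar Q+\bar vS.$$

Hence the box (9) contains $Q_0(t)$, and clipping cannot increase the error. The index $k$ in (9) satisfies $t-kS\le S+\tau$, so

$$|\pi_i(t)-Q_0(t)|\le\min\Big\{|p_{k+1}(t/S)-Q_0(t)|,\ 2^{1-k}\bar Q+4\bar v(S+\tau)\Big\}.\tag{15}$$

The second entry is bounded. After a time determined by $S,\tau,L,\bar Q$, it is at most $6\bar v(S+\tau)$. Therefore

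$$|d_i(t)|\le a_0e^{-\lambda t}+6k_1(S+\tau),\tag{16}$$

where $a_0$ depends only on these quantities and on $\alpha,\lambda$.

Next, consider the observer. Equation (10) is globally Lipschitz in its state on bounded time intervals, so its solution exists for all time. Let $r$ be a component of $r_{1,i}$, and suppose $|r|\ge2|d_i|+e^{-\lambda t}$. The corresponding component of $r_{1,i}+d_i$ then has the sign of $r$ and magnitude at least $\max\{|r|/2,e^{-\lambda t}\}$. Since $|\ddot q_0+\alpha\dot q_0|\le k_1$, (11) yields $\frac{d}{dt}|r|\le-\lambda|r|$.

By comparison, if $|d_i(t)|\le ae^{-\lambda t}+b$ for $t\ge t_1$, then

$$|r_{1,i}(t)|\le\max\{2a+1,\ e^{\lambda t_1}|r_{1,i}(t_1)|\}\,e^{-\lambda t}+2b,\qquad t\ge t_1.\tag{17}$$

It follows from (7), (10), (16), and (17) that $\hat Q_i$ and $\ddot{\hat q}_i$ are bounded.

Now consider the agents. Since $\|\xi_i(0)\|<1$, a maximal solution exists. On its interval of existence, $\|r_{2,i}\|<\psi_i$. Because $\lambda<\alpha$, (7) shows that $\hat e_i$ and $\dot{\hat e}_i$ are $O(e^{-\lambda t})$. All agent states thus lie in a fixed compact set, and $\|\hat\phi_i-h_i(R_i)\|\le\Delta$ for some constant $\Delta$. For the Lyapunov function $V_i\triangleq\frac12\|\xi_i\|^2$, (13) gives

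$$\psi_i\dot V_i\le\Delta-\frac{k_2\|\xi_i\|^2}{1-\|\xi_i\|^2}.$$

Hence

$$\|\xi_i(t)\|^2\le\max\Big\{\|\xi_i(0)\|^2,\ \frac{\Delta}{\Delta+k_2}\Big\}<1.$$

On bounded time intervals the solution stays in a compact subset of the domain. It is therefore defined on $[0,\infty)$, and (12) is bounded.

By (16) and (17), both $|r_{1,i}|$ and $|r_{1,i}+r_{2,i}|$ are at most $Me^{-\lambda t}+12k_1(S+\tau)$, where $M$ has the dependence stated in (i). Integrating

$$\dot{\tilde q}_i+\alpha\tilde q_i=r_{1,i},\qquad\dot e_i+\alpha e_i=r_{1,i}+r_{2,i}\tag{18}$$

gives the constant term $12k_1(S+\tau)$ for $\alpha|e_i|$, and twice that for $|\dot e_i|$. The same holds for $\tilde q_i$. This proves (i).

For (ii), the rescaled trajectory $x(t)=Q_0(St)$ has entropy $SH_0<B$. In (15), $k+1\ge t/S-\tau/S$, so Lemma 3 with $D=\tau/S$ gives $d_i\to0$. Then (17) applies with $a=0$ and arbitrarily small $b$, which shows that $r_{1,i}\to0$. Since $r_{2,i}\to0$, the claim follows from (18). ∎

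**Corollary 1.** *(a) Under Assumption 3, for each $\varrho\in(0,C)$, one design achieves the objective globally for all admissible targets with $H_0<\varrho$ and all continuous $h_i$. If $C>H_L$, one design does so for all admissible targets.*

*(b) On a connected undirected graph with ideal links, take $B=1$ and $S<1/H_L$. Then the objective is achieved globally for all admissible targets, and the constant term in (14) is at most $36k_1NS$.*

*Proof:* For (a), take $B=\lceil\varrho S\rceil$, with $S$ so large that $B'/S<C$, and apply Lemma 5(b) and Theorem 1. If $C>H_L$, choose $\varrho\in(H_L,C)$ and use Lemma 4. For (b), ideal links can distribute a clock and emulate any capacity with $\bar\tau=0$. Lemma 5(a) gives $\tau\le(N-1)S$, and Lemma 4 gives $H_0<B/S$. ∎

*Remark 1.* The theorem of [1] also bounds the GNN weight errors, which have no counterpart here. In the notation of [1], $\lambda_4<\min\{k_3,k_4\}/2$ and $\upsilon\ge(k_3+k_4)\bar\theta^2/2$. The certified radius therefore exceeds $\sqrt2\,\bar\theta$, where $\bar\theta$ bounds the ideal weights. Weight estimates equal to zero already meet that bound.

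## VII. Performance Limits

In this section, $h_j\equiv0$ for all $j$, so information cannot travel through physical coupling. The agents' initial states and the link delays are fixed. A *protocol* is any deterministic causal rule that uses the information in Assumption 3 and yields a well-defined motion on $[0,\infty)$. Each transmitted bit depends only on earlier data. Part (a) below is a network form of the classical entropy bound [6]–[8].

**Theorem 2.** *Fix an unpinned agent $i$.*

*(a) Let $f$ satisfy Assumption 2, and let $K\subseteq\mathcal Y$ be compact and forward invariant with $H(K)>C_i$. There is $\epsilon>0$ such that every protocol, including one designed from $f$, has $\limsup_{t\to\infty}|e_i(t)|\ge\epsilon$ for some $Q_0(0)\in K$.*

*(b) For every protocol, there is an admissible target with $H_0=0$ and $\limsup_{t\to\infty}t^2|e_i(t)|>0$.*

*Proof:* Let $U$ attain the minimum defining $C_i$. The motion of the agents in $U$ on $[0,T]$ is determined by the bits sent into $U$, of which there are at most $C_iT$. Hence $q_i|_{[0,T]}$ takes at most $2^{C_iT}$ values as the target varies.

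(a) Choose $\epsilon'$ and $C'$ with $H(K,\epsilon')>C'>C_i$, and let $\bar f\triangleq\max_K|f|$. Select $\epsilon\in(0,1]$ with $(4+\bar f)\sqrt\epsilon\le\epsilon'$. Suppose the positions of two trajectories in $K$ stay within $2\epsilon$ on $[0,T]$, where $T\ge2$. Taylor's formula with step $\sqrt\epsilon$ then shows that their states stay within $\epsilon'$.

Call a relatively open set $O\subseteq K$ a *tube of length $\ell$* if the positions of any two trajectories starting in $O$ stay within $2\epsilon$ on $[0,\ell]$. Assume the claim fails. Then $K=\bigcup_{m\ge1}K_m$, where $K_m$ consists of the initial states for which $|e_i(t)|<\epsilon$ for all $t\ge m$.

By compactness, finitely many tubes of length $m$ cover $K$, say $N_m$ of them. For $\ell\ge m$ and each possible path of agent $i$, intersect these tubes with the open set of initial states whose position is less than $\epsilon$ from that path throughout $[m,\ell]$. This covers $K_m$ by at most $N_m2^{C_i\ell}$ tubes of length $\ell$. Choose $\ell=\ell_m$ so that $N_m2^{(C_i-C')\ell_m}\le2^{-m-1}$. Compactness now gives a finite cover $\mathcal O$ of $K$ by tubes with

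$$\sum_{O\in\mathcal O}2^{-C'\ell(O)}\le\tfrac12.$$

Let $\bar\ell$ be the largest of their lengths.

To each initial state, assign a word in $\mathcal O$ as follows. Pick a tube containing the current state, flow for its length, and repeat until the total length reaches $T$. That total is less than $T+\bar\ell$. The sum of $2^{-C'(\text{total length})}$ over all nonempty words is at most $\sum_{r\ge1}2^{-r}=1$, so at most $2^{C'(T+\bar\ell)}$ words occur. Two states with the same word are not $(T,\epsilon')$-separated. Thus $H(K,\epsilon')\le C'$, a contradiction.

(b) Fix an integer $M>C_i$ and a smooth function $\beta$ supported in $(0,1)$ with $\beta(1/2)=1$. For signs $\varsigma_k\in\{\pm1\}$ and constants $\rho,\gamma>0$ and $t_*\ge1$, let

$$q(t)\triangleq\frac{\rho}{t+t_*}+\frac{\rho\gamma}{(t+t_*)^2}\sum_{k\ge0}\varsigma_k\beta(Mt-k).$$

The second term and its first three derivatives are bounded by $c\rho\gamma(t+t_*)^{-2}$, where $c$ depends only on $M$ and $\beta$. Hence

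$$\dot q\le-\frac{\rho(1-c\gamma)}{(t+t_*)^2},\qquad|q^{(3)}|\le\frac{\rho(6t_*^{-2}+c\gamma)}{(t+t_*)^2}.$$

Take $\gamma$ small and $t_*$ large, so that $\dot q<0$ and $|q^{(3)}|\le L|\dot q|$ for all signs. Then $\ddot q$ is an $L$-Lipschitz function of $q$, which extends to $\mathbb R$. For small $\rho$, the target $q_0=(q,0,\dots,0)$ is admissible. It converges to rest, so $H_0=0$.

Put $t_k\triangleq(k+\frac12)/M$. If $t^2|e_i(t)|\to0$, then for all $k$ from some $k'$ on, $\varsigma_k$ is the sign of the first coordinate of $q_i(t_k)$ minus $\rho/(t_k+t_*)$. Choose the signs independently and uniformly. The sequences for which this identity holds for all $k'\le k<k''$ lie in a set of probability at most

$$2^{C_ik''/M}\,2^{-(k''-k')},$$

which tends to zero as $k''\to\infty$. Taking the union over $k'$ shows that almost every sign sequence has $\limsup t^2|e_i(t)|>0$. ∎

By Corollary 1(a) and Theorem 2(a), all trajectories in $K$ can be tracked without a model if $H(K)<C$. If $H(K)>C$, they cannot all be tracked even with a model.

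*Remark 2.* For $n\ge3$ and $L\ge1$, the sufficient capacity $H_L$ is optimal up to an absolute factor. Fix a compactly supported 1-Lipschitz field on $\mathbb R^3$ with entropy $H_*>0$, such as a rescaled suspension of a horseshoe. Let $g$ be the product of $\lfloor n/3\rfloor$ copies, padded with zeros, and let $K_w$ be the product of their supports. The function

$$f(q,\dot q)=\tfrac L4\,g(\dot q+q/2)-\dot q/2$$

is $L$-Lipschitz, and $w=\dot q+q/2$ obeys $\dot w=\frac L4g(w)$. The set $K=\{w\in K_w,\ \|q\|\le2\max_{K_w}\|w\|\}$ is compact and forward invariant, and it lies in $\mathcal Y$ after a spatial rescaling of $g$. It factors onto $K_w$, so $H(K)\ge\frac L4\lfloor n/3\rfloor H_*$.

## VIII. Conclusion

For the tracking problem of [1], semi-global convergence to a neighborhood was strengthened to global convergence to zero, over digital links with bounded delay. Any min-cut capacity above the topological entropy of the target suffices, so not knowing the model costs no capacity.

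The design establishes what is achievable and is not computationally efficient. The encoder stores the observed history and searches over long strings, measurements are exact, and the local gains grow with time although the inputs stay bounded. No rate is obtained for the convergence in Theorem 1(ii). Efficient encoders, noisy measurements, and the boundary case $H(K)=C$ are left open.

## Appendix

*Proof of Lemma 1:* Suppose the minimal distance defining (2) is at least $\eta>0$ for infinitely many $k$. Select an infinite subsequence of these slots with gaps of at least $2P_j$. The corresponding points $x(k)$ are pairwise at least $\eta$ apart, which contradicts boundedness. The minimal distance therefore tends to zero. Grönwall's inequality over the fixed horizon $2P_j$ gives the claim. ∎

*Proof of Lemma 2:* The all-zero string gives $\delta_j\le\sup_t|x(t)|$. Now let $H(X)<B$ and fix $\epsilon>0$. For a large integer $m$,

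$$\nu\triangleq\lfloor\log s_X(m,\epsilon)\rfloor+1<Bm.$$

Approximate the trajectories of a largest $(m,\epsilon)$-separated set within $\epsilon$ by rational step functions. Repeating entries if needed gives a codebook of size $2^\nu$, say the $r$th. Every segment of $x$ of length $m$ is within $2\epsilon$ of an entry. Every segment of length $T_j$ is thus described within $2\epsilon$ by $r+\nu\lceil T_j/m\rceil$ bits. Since $\nu/m<B$ and $W_j/T_j\to1$, this is at most $BW_j$ for large $j$. Hence $\limsup_j\delta_j\le2\epsilon$. ∎

*Proof of Lemma 3:* By (3), each threshold is nondecreasing and has a limit

$$\theta_j^*\in\big[1/j,\ \max\{1/j,\delta_j\}\big].$$

These limits are positive and tend to zero by Lemma 2. Hence infinitely many $j\ge2$ satisfy $\theta_j^*<\min_{l<j}\theta_l^*$. Fix such a $j$ with $P_{j-1}\ge D$, and choose $\eta\in(0,\theta_j^*]$ with

$$\theta_j^*+2\eta<\min_{l<j}\theta_l^*.$$

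By Lemma 1 and the convergence of the thresholds, there is a slot $k^*$ from which on:

- every forecast of level at most $j$ has error at most $\eta$;
- $\theta_l>\theta_j^*+2\eta$ for all $l<j$.

Consider only $j$-frames $F=[a,a+T_j)$ with $a\ge k^*+P_j$. Call $F$ *good* if it is not requested or if its message is completed.

We first show that no lower-level frame inside a good frame $F$ is requested. By (5), no other level writes on $F$ between $k(F)$ and the deadline of $F$. By (3) and (4), the plan at that deadline is within $\theta_j^*$ of the forecast on $F$. It is therefore within $\theta_j^*+\eta$ of $x$ on $F$.

Suppose some lower-level frame inside $F$ is requested. Take one with the earliest decision slot, say of level $l$. By (5), that slot follows the deadline of $F$, and the plan on $F$ has not changed since. The left side of (4) is then at most $\theta_j^*+2\eta<\theta_l$, a contradiction. Consequently, every good frame satisfies

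$$|p_k-x|_F\le2\theta_j^*\qquad\text{for all }k\ge a-P_{j-1}.\tag{19}$$

We next show that all sufficiently late $j$-frames are good. Every key frame is good, because key messages are always completed. Suppose $F=[a-T_j,a)$ is good and its successor $F^+=[a,a+T_j)$ is ordinary and requested. The window of $F^+$ lies in $(a-T_j,\,a-P_{j-1})$.

The window of an ordinary $l$-frame $[a',a'+T_l)$ with $l<j$ lies in $[a'-T_l,a')$. If the two windows meet, then

$$a-T_j<a'<a-P_{j-1}+T_l\le a.$$

That $l$-frame therefore lies inside $F$ and is not requested. So no lower level blocks or interrupts the message for $F^+$. Requests from higher levels are dropped while it is in progress. The message is completed, and $F^+$ is good.

By induction from one key frame, (19) holds on all sufficiently late $j$-frames. If $t\in[a,a+T_j)$ and $k\ge t-D$, then $k\ge a-P_{j-1}$. Thus

$$\limsup_{t\to\infty}\ \sup_{k\ge t-D}|p_k(t)-x(t)|\le2\theta_j^*.$$

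Letting $j\to\infty$ through the chosen indices completes the proof. ∎

*Proof of Lemma 4:* Suppose $\|f(z)\|>2L\bar Q$ for some $z\in\mathcal Y$. The component of $f$ along $f(z)$ is then at least $\|f(z)\|-2L\bar Q>0$ throughout $\mathcal Y$. This makes $\dot q_0$ unbounded, a contradiction. Hence $\|\dot Q_0\|\le\bar Q+2L\bar Q$.

For two trajectories with position difference $y$, let $Z\triangleq\sqrt L\|y\|+\|\dot y\|$. Almost everywhere,

$$\dot Z\le\sqrt L\|\dot y\|+L\|y\|+L\|\dot y\|\le(L+\sqrt L)Z.$$

A cube with side a sufficiently small fixed multiple of $\epsilon e^{-(L+\sqrt L)T}$ therefore contains at most one point of a $(T,\epsilon)$-separated set. For fixed $\epsilon$, the ball $\mathcal Y$ is covered by $O(e^{2n(L+\sqrt L)T})$ such cubes. Thus $H_0\le H_L$. ∎

*Proof of Lemma 5:* (a) Each agent sends every packet once, in order, on each outgoing link. It precedes each packet by a 1 and sends zeros when idle. A link of the stated capacity accepts at least $B'+1$ bits in each half-open interval of length $S$. Suppose its sender holds packet $k$ by time $kS+\sigma$ for all $k$. By induction on $k$, that packet is sent by $(k+1)S+\sigma$. Each hop therefore adds at most $S+\bar\tau$.

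(b) We use the following multicast theorem [17], [18]. Let each edge of a finite acyclic multigraph carry one element of a finite field that has more elements than there are sinks. If each sink is joined to the source by $r$ edge-disjoint paths, then a linear code delivers the same $r$ source symbols to every sink.

Merge the pinned agents into one source, and use a field with $2^\nu>N$ elements. In a round of length $\Theta>\bar\tau$, link $(l,j)$ can send and deliver $\lfloor c_{lj}(\Theta-\bar\tau)/\nu\rfloor$ symbols. Replace it by that many parallel edges. For large $\Theta$, Menger's theorem gives $\kappa$ edge-disjoint paths to each unpinned agent, where $\nu\kappa/\Theta>B'/S$. Each path may be taken to have length at most $N$.

Expand the graph over $J+N$ rounds, with one copy of each node per round boundary and $J\kappa$ storage edges between successive copies. The expanded graph is acyclic. Launching the paths in each of the first $J$ rounds gives $J\kappa$ edge-disjoint paths to the last copy of every unpinned agent. Thus $\nu J\kappa$ bits can be multicast in each block of duration $(J+N)\Theta$.

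For large $J$, this exceeds $B'\big(1+(J+N)\Theta/S\big)$, which bounds the number of bits generated during a block. Sending each block's packets during the next block gives latency at most $2(J+N)\Theta$. ∎

## References

[1] B. C. Fallin, C. F. Nino, O. S. Patil, Z. I. Bell, and W. E. Dixon, "Lyapunov-based graph neural networks for adaptive control of multi-agent systems," arXiv:2503.15360, 2025.

[2] C. F. Nino, O. S. Patil, S. C. Edwards, and W. E. Dixon, "Distributed RISE-based control for exponential heterogeneous multi-agent target tracking of second-order nonlinear systems," arXiv:2503.14418, 2025.

[3] R. Aldana-López, "Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems," arXiv:2609.12250, 2026.

[4] S. Wang, X. Meng, H. Zhang, and F. L. Lewis, "Learning nonlinear dynamics in synchronization of knowledge-based leader-following networks," arXiv:2112.14676.

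[5] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Nonparametric adaptive control and prediction: theory and randomized algorithms," *J. Mach. Learn. Res.*, vol. 23, 2022.

[6] A. V. Savkin, "Analysis and synthesis of networked control systems: topological entropy, observability, robustness and optimal control," *Automatica*, vol. 42, 2006.

[7] A. Matveev and A. Pogromsky, "Observation of nonlinear systems via finite capacity channels: constructive data rate limits," *Automatica*, vol. 70, 2016.

[8] C. Kawan and S. Yüksel, "On optimal coding of non-linear dynamical systems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[9] D. Liberzon and S. Mitra, "Entropy and minimal bit rates for state estimation and model detection," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[10] A. L. Fradkov, B. Andrievsky, and R. J. Evans, "Adaptive observer-based synchronization of chaotic systems with first-order coder in the presence of information constraints," *IEEE Trans. Circuits Syst. I*, vol. 55, 2008.

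[11] J. Ziv, "Distortion-rate theory for individual sequences," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[12] E. N. Lorenz, "Atmospheric predictability as revealed by naturally occurring analogues," *J. Atmos. Sci.*, vol. 26, 1969.

[13] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

[14] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[15] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[16] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," in *Proc. IEEE Conf. Decis. Control*, 2019.

[17] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[18] S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. Tolhuizen, "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

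[19] R. Bowen, "Topological entropy for noncompact sets," *Trans. Amer. Math. Soc.*, vol. 184, 1973.

[20] P. Walters, *An Introduction to Ergodic Theory*. Springer, 1982.
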